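# THE EXACT THRESHOLD FOR THE STOPPING RULE OF THE SIMPLIFIED GENERALIZED GAUSS-NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

#### Abstract

Mahale and Nair (2009) proved that the simplified generalized Gauss-Newton method is order optimal if the constant $\tau$ in their stopping rule is large enough. We determine how small $\tau$ can be. Let $C_0$ be their nonlinearity constant, and let $\mu_1,\mu_2$ bound the successive ratios of the regularization parameters and of the source function. For monotone filters, a general source condition, a sufficiently large domain and $C_0\sqrt{\mu_1\mu_2}<1$, we prove order optimality for every $\tau>\tau_*$. Here $\tau_*=2/(2-C_0^2)$ under their nonlinearity condition, and $\tau_*=(1-C_0^2)^{-1/2}$ under its one-sided form. For the standard filters with geometric parameters and Hölder source conditions, both values are exact: the error can tend to infinity if $\tau<\tau_*$, and the iteration need not stop if $\tau=\tau_*$. The error constant grows at most like $\exp(C/\sqrt{\tau-\tau_*})$ as $\tau\downarrow\tau_*$. Under the one-sided condition we prove a lower bound of the same form.

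## 1. Introduction

Let $X$ and $Y$ be real Hilbert spaces, and let $x^\dagger$ solve the nonlinear ill-posed equation $F(x)=y$, where $F:D(F)\subset X\to Y$. The available data $y^\delta$ satisfy $\|y-y^\delta\|\le\delta$. Given an initial guess $x_0$, put $A:=F'(x_0)$. Mahale and Nair [9] introduced the iteration

$$x_{k+1}^\delta=x_0-g_{\alpha_k}(A^*A)A^*\big[F(x_k^\delta)-y^\delta-A(x_k^\delta-x_0)\big],\qquad x_0^\delta:=x_0.\tag{1.1}$$

Here $g_\alpha$ is a regularizing filter, $\alpha_k>0$, $\alpha_k\to0$, and $1\le\alpha_k/\alpha_{k+1}\le\mu_1$. Adapting a rule of Kaltenbacher [8], they stop at the first index $k=k_\delta\ge1$ for which

$$\max\big\{\|F(x_{k-1}^\delta)-y^\delta\|,\ \|F(x_{k-1}^\delta)-y^\delta+A(x_k^\delta-x_{k-1}^\delta)\|\big\}\le\tau\delta.\tag{1.2}$$

Their analysis assumes $F'(v)=R_u^vF'(u)$ with $\|I-R_u^v\|\le C_0$, and a source function $\varphi$ with $\varphi(\alpha_k)\le\mu_2\varphi(\alpha_{k+1})$. With $\mu:=\sqrt{\mu_1\mu_2}$, the restrictions on $C_0$ and $\tau$ in their Theorem 3.6 amount to

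$$C_0<\frac12,\qquad \mu C_0<1,\qquad \tau>\frac{1+\mu}{1-\mu C_0}.\tag{1.3}$$

One of the points of [9] is that these restrictions are milder than those in [8]. We ask how much milder they can be made.

For methods which update the derivative, Jin and Tautenhahn [7] allow any $\tau>1$ in the discrepancy principle, provided that the nonlinearity is small in a way that depends on $\tau$. Jin [6] analyzed the frozen iteration with another a posteriori rule, and George and Jidesh [3] weakened his assumptions. For the Landweber iteration with tangential cone constant $\eta<1/2$, the classical sufficient condition is $\tau>2(1+\eta)/(1-2\eta)$ [4]. For constant-step stochastic gradient descent on linear problems, it is observed in [5] that a factor merely above $1$ does not suffice. We know of no earlier determination of the admissible range of $\tau$ for (1.1), (1.2) at a prescribed $C_0$.

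### 1.1. The new results

We consider the nonlinearity condition of [9], called (N2) below, and its weaker one-sided form (N1), which is the only part of it that the proofs in [9] use. Define

$$\tau_*:=\frac1{\sqrt{1-C_0^2}}\quad\text{under (N1)},\qquad\qquad \tau_*:=\frac2{2-C_0^2}\quad\text{under (N2)}.\tag{1.4}$$

Theorem 3.4 shows, for monotone filters and a sufficiently large domain, that (1.3) can be replaced by the two separate conditions

$$\mu C_0<1,\qquad \tau>\tau_*.$$

The threshold is independent of the filter and of the parameter sequence, and $\tau_*-1$ is of second order in $C_0$. For example, if $\mu=2$ and $C_0=0.4$, then (1.3) asks for $\tau>15$, whereas $\tau>25/23$ suffices under (N2).

Section 4 contains lower bounds for the four filters listed in [9], with geometric parameters and Hölder source conditions.

* If $\tau<\tau_*$, the error can tend to infinity as $\delta\to0$, for one fixed smooth operator and one fixed solution. If $\tau=\tau_*$, the iteration need not stop.
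* Under (N1), the logarithm of the best error constant has the exact order $(\tau-\tau_*)^{-1/2}$ as $\tau\downarrow\tau_*$. For linear problems, by contrast, the constant itself is $O((\tau-1)^{-1})$.
* If $\mu C_0>1$, order optimality can fail for every $\tau$.

The threshold exceeds $1$ because the frozen iteration removes the residual by an oblique projection, whose norm can be as large as $\tau_*$. The main difficulty is that the filter changes at every step, so the iterates need not be close to a stationary state. We show that this postpones stopping by at most $O((\tau-\tau_*)^{-1/2})$ steps, and that under (N1) such a delay does occur.

## 2. Basic assumptions

**Assumption 2.1.** The function $\varphi:(0,M]\to(0,\infty)$, where $M\ge\max\{\|A\|^2,\alpha_0\}$, is continuous and strictly increasing, with $\varphi(0+)=0$ and $\varphi(\alpha_k)\le\mu_2\varphi(\alpha_{k+1})$. Moreover,
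$$x_0-x^\dagger=\varphi(A^*A)^{1/2}w,\qquad\|w\|\le\rho.$$

Put $\Theta(\lambda):=\sqrt{\lambda\varphi(\lambda)}$. For small $\delta$ define $\lambda_\delta$ by $\rho\,\Theta(\lambda_\delta)=\delta$, and let
$$\Omega(\delta):=\rho\sqrt{\varphi(\lambda_\delta)}=\delta/\sqrt{\lambda_\delta}.$$
This is the rate $\rho\sqrt{\psi^{-1}(\delta^2/\rho^2)}$ of [9], where $\psi(\lambda)=\lambda\varphi^{-1}(\lambda)$. As there, an error bound $O(\Omega(\delta))$ is called order optimal. We do not need convexity of $\psi$.

**Assumption 2.2.** The ball $B_r:=\{x:\|x-x_0\|<r\}$, $0<r\le\infty$, contains $x^\dagger$ and lies in $D(F)$. The operator $F$ is Fréchet differentiable on $B_r$, and one of the following holds with $0<C_0<1$.

* **(N1)** $\|(F'(x)-A)h\|\le C_0\|Ah\|$ for all $x\in B_r$ and $h\in X$.
* **(N2)** For all $u,v\in B_r$ there is a linear operator $R_u^v$ on $Y$ with $F'(v)=R_u^vF'(u)$ and $\|I-R_u^v\|\le C_0$.

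Condition (N2) implies (N1). By the mean value inequality, (N1) implies

$$\|F(x)-F(x')-A(x-x')\|\le C_0\|A(x-x')\|,\qquad x,x'\in B_r.\tag{2.1}$$

**Assumption 2.3.** The functions $g_{\alpha_k}$ are piecewise continuous. On $(0,M]$, with $r_k(\lambda):=1-\lambda g_{\alpha_k}(\lambda)$, we have $0\le r_{k+1}\le r_k\le1$ and
$$r_k(\lambda)\sqrt{\varphi(\lambda)}\le\omega\sqrt{\varphi(\alpha_k)},\qquad r_k(\lambda)\Theta(\lambda)\le\omega_1\Theta(\alpha_k),\qquad\sqrt\lambda\,g_{\alpha_k}(\lambda)\le c_0/\sqrt{\alpha_k}.$$

We set $r_k(0):=1$. The three estimates are those of [9]. The monotonicity is an addition, also made in [7], and all four examples of [9] have it. They are of the form $\lambda g_\alpha(\lambda)=p(\lambda/\alpha)$, where

$$p(t)=1-(1+t)^{-m},\qquad p(t)=\min\{t,1\},\qquad\text{or}\qquad p(t)=1-e^{-t}.\tag{2.2}$$

The first formula covers ordinary and iterated Tikhonov regularization. For $\varphi(\lambda)=\lambda^\nu$, Assumption 2.3 holds for $0<\nu\le2m-1$ in the first case and for all $\nu>0$ in the other two.

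## 3. Error analysis

### 3.1. Background results

Put $\xi:=y^\delta-y$. Let $\theta:=1$ under (N1) and $\theta:=1-C_0^2/2$ under (N2), so that $1/2<\theta\le1$. Further, let
$$s:=\sqrt{1-\tau_*^{-2}},\qquad\kappa:=\frac{1-s^2}{s^2\theta^2}.$$
The first lemma shows where $\tau_*$ comes from.

**Lemma 3.1.** *Let Assumption 2.2 hold. For $x\in B_r$, the vectors $u:=A(x-x^\dagger)$ and $f:=F(x)-y^\delta$ satisfy*
$$\|f\|^2+\kappa\,\|u-\theta f-\theta\tau_*^2\xi\|^2\le\tau_*^2\delta^2+\frac2\theta\langle u,f\rangle.$$

*Proof.* We claim that $\|(A-\theta F'(x'))h\|\le s\|Ah\|$ for $x'\in B_r$ and $h\in X$. Under (N1) this is the assumption. Under (N2), the vectors $a=Ah$ and $b=F'(x')h$ satisfy $\|a-b\|\le C_0\|a\|$ and $\|a-b\|\le C_0\|b\|$. Adding the squares gives $\theta(\|a\|^2+\|b\|^2)\le2\langle a,b\rangle$. Hence $\|a-\theta b\|^2\le(1-\theta^2)\|a\|^2$, which is the claim.

With $q:=u-\theta f$, the mean value inequality now gives $\|q-\theta\xi\|\le s\|u\|$. Therefore
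$$(1-s^2)\|q-\theta\tau_*^2\xi\|^2-s^2\theta^2\tau_*^2\|\xi\|^2=\|q-\theta\xi\|^2-s^2\|q\|^2\le s^2\big(2\theta\langle u,f\rangle-\theta^2\|f\|^2\big).$$
Divide by $s^2\theta^2$. ∎

The next lemma bounds the increments of a filtered sequence by a small multiple of its size. Estimates of this kind are known for Galerkin methods as relaxed quasi-orthogonality. They are due to Feischl [1], who used triangular truncation, and to Feischl and Niederkofler [2] for nonlinear problems. We need a version with a time lag and with operators that need not be projections, and we prove it using the truncated discrete Hilbert transform.

For an integer $L\ge1$ and $J=\{a,\dots,b\}$ with $b-a\ge L$, write
$$\partial J:=\{k\in J: k\le a+L\text{ or }k\ge b-L\}.$$

**Lemma 3.2.** *Let $0<c<1$, and let $0\le P_a\le\dots\le P_b\le I$ be self-adjoint operators on $Y$. Suppose that $z_k\in Y$, $q_k:=P_kz_k$ and $\gamma_k\ge0$ satisfy*
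$$\|z_{k+1}-z_{j+1}\|\le c\|q_k-q_j\|+\sum_{i=j}^k\gamma_i,\qquad a\le j<k<b.\tag{3.1}$$
*Then, with $C$ depending only on $c$,*
$$\sum_{k=a}^{b-1}\big(\|z_{k+1}-z_k\|^2+\|q_{k+1}-q_k\|^2\big)\le C\Big(\frac{\sum_J\|z_k\|^2}{\log(L+1)}+L^2\sum_J\gamma_k^2+\sum_{\partial J}\|z_k\|^2\Big).$$

*Proof.* Denote the three sums on the right by $Z$, $\Gamma$ and $Z_\partial$. For $j<k$ put $\Delta:=P_k-P_j$, $d:=z_k-z_j$ and
$$E_{jk}:=\langle\Delta z_k,z_j\rangle=\langle q_k,z_j\rangle-\langle q_j,z_k\rangle.$$
The row operator $(P_j^{1/2},\Delta^{1/2}):Y\oplus Y\to Y$ has norm at most $1$, because $P_j+\Delta\le I$. Since $q_k-q_j=P_jd+\Delta z_k$, it follows that
$$\|q_k-q_j\|^2+\langle\Delta z_j,z_j\rangle\le\langle P_jd,d\rangle+\langle\Delta z_k,z_k\rangle+\langle\Delta z_j,z_j\rangle=\langle P_kd,d\rangle+2E_{jk}.$$
Thus $\sigma_j:=\langle(P_{j+1}-P_j)z_j,z_j\rangle$ satisfies
$$\|q_k-q_j\|^2+\sigma_j\le\|z_k-z_j\|^2+2E_{jk}.\tag{3.2}$$

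Fix $1\le m\le L$. For $a<j\le b-m$, (3.1) and the Cauchy-Schwarz inequality give
$$\|z_{j+m}-z_j\|^2\le\|q_{j+m-1}-q_{j-1}\|^2+\frac{m+1}{1-c^2}\sum_{i=j-1}^{j+m-1}\gamma_i^2.$$
Sum (3.2) with $k=j+m$ over $a\le j\le b-m$. The differences of the $q$'s on the right are absorbed by those on the left. Using also $\|z_{a+m}-z_a\|^2\le2Z_\partial$ and $\sum_{b-m<j<b}\sigma_j\le Z_\partial$, we obtain
$$\sum_{j=a}^{b-1}\sigma_j\le3Z_\partial+\frac{(L+1)^2}{1-c^2}\Gamma+2\sum_{j=a}^{b-m}E_{j,j+m}.\tag{3.3}$$

Extend $z_k$ and $q_k$ by zero outside $J$. Parseval's identity and the classical bound $|\sum_{m=1}^L\sin(mt)/m|\le2$ yield
$$\sum_{m=1}^L\frac1m\sum_{j=a}^{b-m}E_{j,j+m}=\sum_{j\in\mathbb Z}\Big\langle\sum_{m=1}^L\frac{q_{j+m}-q_{j-m}}m,\,z_j\Big\rangle\le4Z.$$
Averaging (3.3) with weights proportional to $1/m$ therefore gives
$$\sum_{j=a}^{b-1}\sigma_j\le3Z_\partial+\frac{(L+1)^2}{1-c^2}\Gamma+\frac{8Z}{\log(L+1)}.$$

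Finally, let $N_z$ and $N_q$ be the $\ell^2$-norms of the increments of $(z_k)$ and $(q_k)$ within $J$. The identity $q_{k+1}-q_k=P_{k+1}(z_{k+1}-z_k)+(P_{k+1}-P_k)z_k$ gives $N_q\le N_z+(\sum\sigma_j)^{1/2}$. By (3.1), $N_z\le\sqrt{2Z_\partial}+cN_q+2\sqrt\Gamma$. Since $c<1$, the lemma follows. ∎

The following proposition bounds the number of consecutive steps during which the stopping test can fail.

**Proposition 3.3.** *Let $0<c<1$, $1/2<\theta\le1$ and $\kappa,B>0$. There are $\varepsilon_0\in(0,1]$ and $C_*>0$, depending only on these four numbers, with the following property.*

*Let $0\le P_0\le\dots\le P_n\le I$ be commuting self-adjoint operators, and let $\zeta,w_0,\dots,w_n$ have norm at most $B$. Put*
$$u_{k+1}:=P_kw_k,\qquad f_k:=u_k-w_k,\qquad \ell_k:=u_{k+1}-w_k,\qquad h_k:=u_k-\theta f_k-\zeta.$$
*Suppose that, for some $\beta\in\mathbb R$ and $0<\varepsilon\le\varepsilon_0$, and for all $1\le j,k\le n$,*

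(i) $\|w_k-w_j\|\le c\|u_k-u_j\|+\varepsilon$,

(ii) $\|f_k\|^2+\kappa\|h_k\|^2\le\beta+\frac2\theta\langle u_k,f_k\rangle$,

(iii) $\max\{\|f_k\|^2,\|\ell_k\|^2\}\ge\beta+\varepsilon$.

*Then $n\le C_*\varepsilon^{-1/2}$.*

*Proof.* The constants in $\lesssim$ and $O(\cdot)$ depend only on $c,\theta,\kappa,B$. Put $Q_k:=I-P_k$, $M_k:=Q_kP_{k-1}$, $\Phi_k:=\langle P_k\zeta,\zeta\rangle$, and
$$d_k:=u_{k+1}-u_k,\qquad v_k:=w_k-w_{k-1},\qquad t_k:=u_k-P_{k-1}\zeta,$$
$$m_k:=\|M_k^{1/2}w_{k-1}\|,\qquad\eta_k:=(\Phi_k-\Phi_{k-1})^{1/2},$$
$$D_k:=\|t_k\|+\|h_k\|+\|v_k\|+m_k+\eta_k.$$
Then $D_k\lesssim1$, $\|M_kw_{k-1}\|\le m_k$ and $\|(P_k-P_{k-1})\zeta\|\le\eta_k$. We shall bound the sum of $\varepsilon+D_k^2$ over any interval by the values of $D_k$ near its ends.

*Step 1: an energy inequality.* Since $\ell_k=-Q_kw_k=f_k+d_k$ and $Q_kP_k\ge M_k\ge0$, we have
$$\langle u_k,\ell_k\rangle=-\langle M_kw_{k-1},w_k\rangle\le-m_k^2+m_k\|v_k\|\tag{3.4}$$
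and
$$\|\ell_k\|^2-\|f_k\|^2\le2\langle\ell_k,d_k\rangle\le-2\langle M_kw_k,v_k\rangle\le2m_k\|v_k\|.$$
Hence (iii) implies
$$\|f_k\|^2\ge\beta+\varepsilon-2m_k\|v_k\|.\tag{3.5}$$
Also,
$$2\langle u_k,f_k\rangle=2\langle u_k,\ell_k\rangle+\|u_k\|^2-\|u_{k+1}\|^2+\|d_k\|^2.$$
Insert these relations in (ii) and use $4m_k\|v_k\|\le m_k^2+4\|v_k\|^2$. This gives
$$\theta\varepsilon+\theta\kappa\|h_k\|^2+m_k^2\le\|u_k\|^2-\|u_{k+1}\|^2+\|d_k\|^2+4\|v_k\|^2.\tag{3.6}$$

*Step 2: a recursion for $t_k$.* By the definition of $h_k$,
$$\theta w_k=\zeta+h_k-(1-\theta)u_k.\tag{3.7}$$
Apply $P_k$ and use $Q_ku_k=M_kw_{k-1}$ to get
$$\theta t_{k+1}=P_kh_k+(1-\theta)\big[-t_k+(P_k-P_{k-1})\zeta+M_kw_{k-1}\big].$$
As $(1-\theta)/\theta<1$, it follows that
$$\|t_{k+1}\|\le\frac{1-\theta}\theta\|t_k\|+2\|h_k\|+\eta_k+m_k.\tag{3.8}$$
In particular, $d_k=t_{k+1}-t_k+(P_k-P_{k-1})\zeta=O(D_k)$.

*Step 3: the telescoping terms.* The equality in (3.4) and Step 2 give $\langle u_k,f_k\rangle=O(D_k)$. By (ii) and (3.5), we then have $\|f_k\|^2=\beta+O(D_k)$. Moreover, $\zeta=u_k-\theta f_k+O(D_k)$ and $P_k\zeta=u_k+O(D_k)$. Consequently each of the numbers
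$$\|u_k\|^2,\quad\|u_{k+1}\|^2,\quad\Phi_k,\quad\Phi_{k-1}$$
equals $\|\zeta\|^2-\theta^2\beta+O(D_k)$. For $J=\{a,\dots,b\}\subset\{1,\dots,n\}$ we conclude that
$$\big|\|u_a\|^2-\|u_{b+1}\|^2\big|+\sum_J\eta_k^2\lesssim D_a+D_b.\tag{3.9}$$

Put $S:=\sum_JD_k^2$ and $V:=\sum_J(\|d_k\|^2+\|v_k\|^2)$. The recursion (3.8) is contractive, so
$$\sum_J\|t_k\|^2\lesssim D_a^2+\sum_J\big(\|h_k\|^2+\eta_k^2+m_k^2\big).$$
Summing (3.6) over $J$ and using (3.9), we arrive at
$$\varepsilon|J|+S\lesssim D_a+D_b+V.\tag{3.10}$$

*Step 4: the estimate of $V$.* Let $\bar w_k:=\theta^{-1}(I-(1-\theta)P_{k-1})\zeta$ and $z_k:=w_k-\bar w_k$. By (3.7), $z_k=\theta^{-1}(h_k-(1-\theta)t_k)$, so $\|z_k\|\le2D_k$. Since the operators commute,
$$\|\bar w_{k+1}-\bar w_k\|\le\eta_k,\qquad\|P_{k+1}\bar w_{k+1}-P_k\bar w_k\|\le2\eta_{k+1}+\eta_k.\tag{3.11}$$
Now $u_{k+1}=P_kz_k+P_k\bar w_k$. Hence (i) and (3.11) imply (3.1) with $\gamma_k=\varepsilon+4\eta_k$.

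Suppose that $b-a\ge L$, and put $S_\partial:=\sum_{\partial J}D_k^2$. The term $k=a$ of $V$ is $O(D_a^2)$. We bound the other terms by Lemma 3.2, (3.11) and (3.9), and obtain
$$V\lesssim\frac S{\log(L+1)}+L^2\big(\varepsilon^2|J|+D_a+D_b\big)+S_\partial.$$
Insert this in (3.10). Fix $L$ so large that the term containing $S$ can be absorbed on the left. Then fix $\varepsilon_0$ so small that the term $L^2\varepsilon^2|J|$ can be absorbed too. Since $D_k\lesssim1$ and $|\partial J|\le2L+2$, the result is
$$(\varepsilon|J|+S)^2\le C'S_\partial,\tag{3.12}$$
where $L$ and $C'$ depend only on $c,\theta,\kappa,B$.

*Step 5: conclusion.* Let $N:=\lfloor n/(4L+4)\rfloor$. We may assume $N\ge1$. For $0\le i\le N$ put
$$J_i:=\{1+i(L+1),\dots,n-i(L+1)\},\qquad \Sigma_i:=\sum_{J_i}(\varepsilon+D_k^2).$$
For $i<N$ we have $J_{i+1}=J_i\setminus\partial J_i$, so (3.12) gives $\Sigma_i^2\le C'(\Sigma_i-\Sigma_{i+1})$. Therefore $1/\Sigma_{i+1}-1/\Sigma_i\ge1/C'$, and
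$$\frac{\varepsilon n}2\le\Sigma_N\le\frac{C'}N\le\frac{8C'(L+1)}n.$$
This proves the proposition. ∎

### 3.2. Main theorem

We write $e_k:=x_k^\delta-x^\dagger$.

**Theorem 3.4.** *Let Assumptions 2.1–2.3 hold, let $\mu C_0<1$, and let $\tau>\tau_*$, with $\tau_*$ as in (1.4). Choose $C_1\ge\mu\omega_1/(1-\mu C_0)$ such that $\|Ae_0\|\le C_1\rho\,\Theta(\alpha_0)$, and assume that*
$$\|e_0\|+(\omega+c_0C_0C_1)\rho\sqrt{\varphi(\alpha_0)}<r.\tag{3.13}$$
*Then, for all sufficiently small $\delta$, the index $k_\delta$ is finite, the iterates up to $k_\delta$ lie in $B_r$, and*
$$\|x_{k_\delta}^\delta-x^\dagger\|\le C\tau\exp\Big(\frac C{\sqrt{\tau-\tau_*}}\Big)\,\Omega(\delta).\tag{3.14}$$
*The constant $C$ depends only on $C_0,C_1,c_0$ and $\mu_1$.*

*Proof.* Put
$$P_k:=I-r_k(AA^*),\quad U_k:=Ae_k,\quad W_k:=U_k-(F(x_k^\delta)-y^\delta),\quad b_k:=Ar_k(A^*A)e_0.$$
The operators $P_k$ commute and satisfy $0\le P_k\le P_{k+1}\le I$. From (1.1),
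$$e_{k+1}=r_k(A^*A)e_0+g_{\alpha_k}(A^*A)A^*W_k,\qquad U_{k+1}=b_k+P_kW_k.\tag{3.15}$$
We have $\|b_k\|\le\omega_1\rho\,\Theta(\alpha_k)$. By (2.1), $\|W_k\|\le\delta+C_0\|U_k\|$ whenever $x_k^\delta\in B_r$. The index $k_\delta-1$ is the first $j\ge0$ with
$$\max\{\|U_j-W_j\|,\|U_{j+1}-W_j\|\}\le\tau\delta.\tag{3.16}$$

Take $\varepsilon_0$ and $C_*$ from Proposition 3.3 with $c=C_0$ and $B=2/(1-C_0)$. Set
$$\varepsilon:=\min\{\varepsilon_0,\tau-\tau_*\},\qquad n:=\lfloor C_*\varepsilon^{-1/2}\rfloor+1,\qquad\sigma:=\frac\varepsilon{C_2+2},$$
where $C_2>0$ depends only on $C_0$ and is specified below. Let $K$ be the first index with $C_1\rho\,\Theta(\alpha_K)\le\sigma\delta$. For small $\delta$ we have $K\ge1$, so $\Theta(\alpha_{K-1})>(\sigma/C_1)\Theta(\lambda_\delta)$. Since $\varphi$ is increasing, this implies $\sqrt{\lambda_\delta/\alpha_{K-1}}\le1+C_1/\sigma$. Hence
$$\frac\delta{\sqrt{\alpha_k}}\le\Big(1+\frac{C_1}\sigma\Big)\mu_1^{(n+1)/2}\,\Omega(\delta),\qquad k\le K+n.\tag{3.17}$$

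*The iterates stay in the ball.* We show by induction that, for $k\le K+n+1$,
$$x_k^\delta\in B_r,\qquad\|U_k\|\le C_1\rho\,\Theta(\alpha_k)+\frac\delta{1-C_0}.\tag{3.18}$$
This holds for $k=0$. If it holds for some $k\le K+n$, then $\|W_k\|\le C_0C_1\rho\,\Theta(\alpha_k)+\delta/(1-C_0)$. The bound for $U_{k+1}$ follows from (3.15), because $\Theta(\alpha_k)\le\mu\Theta(\alpha_{k+1})$ and $\mu(\omega_1+C_0C_1)\le C_1$. Furthermore,
$$\|e_{k+1}\|\le(\omega+c_0C_0C_1)\rho\sqrt{\varphi(\alpha_0)}+\frac{c_0\delta}{(1-C_0)\sqrt{\alpha_k}}.$$
By (3.17), the last term tends to $0$ as $\delta\to0$, uniformly in $k\le K+n$. So (3.13) gives $x_{k+1}^\delta\in B_r$ for small $\delta$.

*The iteration stops.* Suppose that (3.16) fails for $j=K+1,\dots,K+n$. We apply Proposition 3.3 to the operators $P_K,\dots,P_{K+n}$ and the vectors
$$w_k:=W_{K+k}/\delta,\qquad\zeta:=\theta\tau_*^2\xi/\delta.$$
Their norms are at most $B$, by (3.18) and $\tau_*^2\le1/(1-C_0^2)$. Since $\|b_k\|\le\sigma\delta$ for $k\ge K$, the vectors $u_k,f_k,\ell_k$ of the proposition lie within distance $\sigma$ of
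$$U_{K+k}/\delta,\qquad(U_{K+k}-W_{K+k})/\delta,\qquad(U_{K+k+1}-W_{K+k})/\delta,$$
respectively. We check the three hypotheses.

Hypothesis (i) follows from (2.1) and $2\sigma\le\varepsilon$. All the vectors involved are bounded in terms of $C_0$. Therefore Lemma 3.1, divided by $\delta^2$, gives (ii) with $\beta=\tau_*^2+C_2\sigma$, where $C_2$ depends only on $C_0$. This specifies $C_2$. Finally, the failure of (3.16) gives
$$\max\{\|f_k\|^2,\|\ell_k\|^2\}\ge(\tau_*+\varepsilon-\sigma)^2\ge\tau_*^2+2(\varepsilon-\sigma)=\beta+\varepsilon,$$
which is (iii). Thus $n\le C_*\varepsilon^{-1/2}$, a contradiction. We conclude that $j:=k_\delta-1\le K+n$.

*The error estimate.* Let $\chi:=(1+\tau)/(1-C_0)$. By (2.1) and (3.16), $\|U_j\|\le\chi\delta$. Hence $\|W_j\|\le(1+C_0\chi)\delta=(\chi-\tau)\delta$. Since $b_j=(U_{j+1}-W_j)+(I-P_j)W_j$, we also get $\|b_j\|\le\chi\delta$. Splitting the spectrum of $A^*A$ at $\lambda_\delta$ gives
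$$\|r_j(A^*A)e_0\|^2\le\rho^2\varphi(\lambda_\delta)+\|b_j\|^2/\lambda_\delta\le(1+\chi^2)\Omega(\delta)^2.$$
By (3.15) and (3.17),
$$\|e_{k_\delta}\|\le\Big[1+\chi+c_0\chi\Big(1+\frac{C_1}\sigma\Big)\mu_1^{(n+1)/2}\Big]\Omega(\delta).$$
The definitions of $n$ and $\sigma$ now yield (3.14). ∎

**Remark 3.5.** (a) Condition (3.13) serves only to keep the iterates in $B_r$, and it is void if $r=\infty$. For the constant $C_1$ of [9], it follows from their Assumption 2.2(a) and their condition (3.25). The bound on $\|Ae_0\|$ is the case $k=0$ of their estimate (3.31).

(b) If $F$ is linear, then $W_k=\xi$, and (3.16) holds at $j=K+1$ once $\sigma\le\tau-1$. The same proof then gives a constant $O((\tau-1)^{-1})$ as $\tau\downarrow1$.

## 4. Lower bounds

### 4.1. A family of test operators

Throughout this section we fix $0<C_0<1$, $\mu_1>1$, one of the filters (2.2), and an exponent $\nu$ in the range stated after (2.2). We take
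$$\alpha_k=\mu_1^{-k},\quad\varphi(\lambda)=\lambda^\nu,\quad\mu_2=\mu_1^\nu,\quad M=1,\quad\rho=2,\quad x_0=0,\quad r=\infty.$$
Then $\mu=\mu_1^{(1+\nu)/2}$, and $\Omega(\delta)$ is a constant multiple of $\delta^{\nu/(1+\nu)}$. The function $p$ is continuous and nondecreasing, it is strictly increasing on $[0,1]$, and $p(0)=0$, $p(\infty)=1$.

Let $X=Y=H\oplus H'$, where $H$ and $H'$ have orthonormal bases $(v_j)_{j\ge0}$ and $(v_j')_{j\ge0}$. Define
$$Av_j=\sqrt{\alpha_j}\,v_j,\qquad Av_j'=\sqrt{\alpha_j}\,v_j'.$$
This operator is compact and injective, with dense range. The operator $P_k=I-r_k(AA^*)$ multiplies $v_j$ and $v_j'$ by $p(\mu_1^{k-j})$.

**Lemma 4.1.** *Let $T_t$, $0\le t\le1$, be a smooth path of bounded invertible operators on $H$, extended by the identity on $H'$. Let $T_0=I$ and put $T:=T_1$. Suppose that*
$$\sup_t\|I-T_t\|<C_0,\qquad\text{respectively}\qquad\sup_{t,t'}\|I-T_tT_{t'}^{-1}\|<C_0.$$
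*Then there is an injective $C^\infty$ operator $F:X\to Y$ with $F'(0)=A$ which satisfies (N1), respectively (N2). It has the following properties whenever $\langle x^\dagger,v_0'\rangle=1$ and $\xi\in H$.*

(a) *We have $y=TAx^\dagger$ and $k_\delta<\infty$. The vectors $z_k:=Ax_k^\delta$ satisfy $F(x_k^\delta)=Tz_k$ and*
$$z_0=0,\qquad z_{k+1}=P_k(z_k-Tz_k+y^\delta).\tag{4.1}$$

(b) *If $T^*v_l=v_l$, $\langle x^\dagger,v_l\rangle=0$, and $\|Tz_k-y^\delta\|>\tau\delta$ for all $k<l$, then*
$$\|x_{k_\delta}^\delta-x^\dagger\|\ge p(1)\,\mu_1^{l/2}\,|\langle\xi,v_l\rangle|.$$

*Proof.* Given $\eta>0$, choose a smooth function $\chi:[0,\infty)\to[0,1]$ which vanishes near $0$, equals $1$ on $[p(1),\infty)$, and satisfies $|t\chi'(t)|\le\eta$. A slowly varying function of $\log t$ will do. Put
$$G(z):=T_{\chi(\|z\|)}z,\qquad F:=G\circ A.$$
Then $\|G'(z)-T_{\chi(\|z\|)}\|\le\eta\sup_t\|dT_t/dt\|$. For small $\eta$ this gives (N1), respectively (N2) with $R_u^v=G'(Av)G'(Au)^{-1}$. Injectivity follows from (2.1).

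The map $G$ does not change $H'$-components. Hence $\langle z_{k+1},v_0'\rangle=p(\mu_1^k)\ge p(1)$ for all $k$. Also $\|Ax^\dagger\|\ge1$ and $z_0=0$. So $G$ agrees with $T$ at $Ax^\dagger$ and at every $z_k$, which proves (4.1). With $z_*:=T^{-1}y^\delta$ we have
$$\|z_{k+1}-z_*\|\le C_0\|z_k-z_*\|+\|(I-P_k)z_*\|.$$
As $P_k\to I$ strongly, $z_k\to z_*$. Both residuals in (1.2) therefore tend to $0$, and $k_\delta<\infty$.

In the situation of (b), we have $k_\delta-1\ge l$, and (4.1) gives $\langle z_{k+1},v_l\rangle=p(\mu_1^{k-l})\langle\xi,v_l\rangle$. Take $k=k_\delta-1$ and divide by $\sqrt{\alpha_l}$. ∎

### 4.2. The threshold cannot be lowered

**Theorem 4.2.** *Consider either (N1) or (N2), with the corresponding $\tau_*$.*

(a) *If $1<\tau<\tau_*$, there are a $C^\infty$ operator $F$ and a solution $x^\dagger$ satisfying Assumptions 2.1 and 2.2, and data with noise levels $\delta_n\to0$, such that*
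$$\|x_{k_{\delta_n}}^{\delta_n}-x^\dagger\|\to\infty.$$

(b) *If $\tau=\tau_*$, there are $F$ and $x^\dagger$ satisfying these assumptions such that, for every small $\delta$ and suitable data, (1.2) is never fulfilled.*

*Proof.* (a) Choose $\vartheta\in(0,\pi/2)$ and $\gamma\in(0,1)$ with
$$\tau<\frac{\sqrt{1-\gamma^2}}{\cos\vartheta}<\frac1{\cos\vartheta}<\tau_*.$$
We shall select indices $i_1<l_1<j_1<i_2<\cdots$. On each plane spanned by $v_{i_n},v_{j_n}$, let $T_t$ be $\varrho_t$ times the rotation by the angle $t\vartheta$ from $v_{i_n}$ towards $v_{j_n}$. Here $\varrho_t=\cos(t\vartheta)$ for (N1) and $\varrho_t=1$ for (N2). On all other basis vectors let $T_t$ be the identity. The suprema in Lemma 4.1 equal $\sin\vartheta$ and $2\sin(\vartheta/2)$, respectively. They are less than $C_0$ because $1/\cos\vartheta<\tau_*$.

Take $x^\dagger=\sum_{j\ge0}2^{-j}\alpha_j^{\nu/2}v_j'$. For noise in $H$, the $H'$-component of $Tz_k-y^\delta$ has a norm $\beta_k>0$ which depends neither on the noise nor on the selected indices.

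At stage $n$, fix $i=i_n$ larger than all earlier indices. We use the noise
$$\xi=\delta\Big[\sqrt{1-\gamma^2}\,(\sin\vartheta\,v_i-\cos\vartheta\,v_j)+\gamma v_l\Big],$$
with $\delta,l,j$ still to be chosen. The recursion (4.1) decouples on the plane of $v_i,v_j$. Measure components in this plane in units of $\delta\sqrt{1-\gamma^2}$, so that they are independent of $\delta$ and $l$. For fixed $k$, as $j\to\infty$, the two components of $z_k$ tend to $(a_k,0)$, where
$$a_0=0,\qquad a_{k+1}=p(\mu_1^{k-i})\big[(1-\varrho_1\cos\vartheta)a_k+\sin\vartheta\big].$$
The $v_j$-component of the residual accordingly tends to $\varrho_1a_k\sin\vartheta+\cos\vartheta$. As $k\to\infty$ we have $a_k\to\varrho_1^{-1}\tan\vartheta$, so this expression tends to $1/\cos\vartheta$. Choose $K$ such that it exceeds $\tau/\sqrt{1-\gamma^2}$ for all $k\ge K$.

Next choose $\delta=\delta_n<1/n$ with $\tau\delta<\min_{k\le K}\beta_k$. Then choose $l=l_n>\max\{i,K\}$ with $p(1)\gamma\delta\mu_1^{l/2}\ge n$. Finally choose $j=j_n>l$ so large that the $v_j$-component of $Tz_k-y^\delta$ exceeds $\tau\delta$ for the finitely many $k$ with $K\le k<l$. By Lemma 4.1(b), the error for these data is at least $n$.

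(b) Here it suffices to take $X=\mathbb R$, $Y=\mathbb R^2$ and $x^\dagger=1$. Define $\vartheta\in(0,\pi/2)$ by $\cos\vartheta=1/\tau_*$. Let $\phi:\mathbb R\to[0,\vartheta]$ be smooth, with $\phi(0)=0$ and $\phi=\vartheta$ on $[1/2,\infty)$. Define $F=(F_1,F_2)$ by
$$F(0)=0,\qquad F'=\varrho\,(\cos\phi,\sin\phi),$$
where $\varrho=\cos\phi$ for (N1) and $\varrho=1$ for (N2). The required condition holds because $\sin\vartheta=C_0$ in the first case and $2\sin(\vartheta/2)=C_0$ in the second.

Take $\xi=\delta(-\sin\vartheta,\cos\vartheta)$. For small $\delta$, the point $\bar x:=1-\delta\tan\vartheta/\varrho(1)$ exceeds $1/2$, and
$$F(\bar x)-y^\delta=(0,-\tau_*\delta).$$
The iteration reads $x_{k+1}^\delta=p(\mu_1^k)\,[x_k^\delta-F_1(x_k^\delta)+F_1(\bar x)]$. The functions $x-F_1(x)$ and $F_2(x)$ are nondecreasing, and they are strictly increasing near $\bar x$. By induction, $x_k^\delta<\bar x$ for all $k$. Hence the second component of $F(x_k^\delta)-y^\delta$ is always less than $-\tau_*\delta$. ∎

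### 4.3. The growth of the error constant

**Theorem 4.3.** *Let $\tau_*=(1-C_0^2)^{-1/2}$. There are $c_1,c_2>0$, depending only on $C_0$, $\mu_1$ and the filter, with the following property. If $0<\tau-\tau_*\le c_1$, then there are a $C^\infty$ operator $F$ satisfying (N1), solutions $x_n^\dagger$ satisfying Assumption 2.1, and data with noise levels $\delta_n\to0$, such that*
$$\|x_{k_{\delta_n}}^{\delta_n}-x_n^\dagger\|\ge\exp\Big(\frac{c_2}{\sqrt{\tau-\tau_*}}\Big)\,\Omega(\delta_n).$$

*Proof.* We spread a small part of the noise over $N$ consecutive frequencies. The filter admits one of them at each step, and this keeps the residual above $\tau\delta$.

Put $\varepsilon:=\tau-\tau_*$ and $\kappa_0:=p(1)-p(1/\mu_1)>0$. Choose $c\in[C_0/2,C_0)$ such that $d:=\sqrt{1-c^2}$ satisfies $1/d\ge\tau_*-\varepsilon$. Let
$$N:=\Big\lfloor c^2\kappa_0\sqrt{\frac d{12\varepsilon}}\Big\rfloor,\qquad\gamma:=\frac{dc^2\kappa_0}{2N},\qquad\sigma:=\sqrt{1-\gamma^2}.$$
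For small $c_1$ we have $N\ge1$. Since $\sigma\ge1-\gamma^2$,
$$\frac\sigma d+\frac{c^2\gamma\kappa_0}N\ge\frac1d+\frac{dc^4\kappa_0^2}{4N^2}\ge\tau+\varepsilon.\tag{4.2}$$

For a block of indices $i<K\le K+N-1<j$, define the unit vectors
$$\xi_0:=cv_i+dv_j,\qquad\xi_1:=-dv_i+cv_j,\qquad m:=N^{-1/2}\sum_{l=K}^{K+N-1}v_l.$$
On the span of $v_i,v_K,\dots,v_{K+N-1},v_j$ let
$$Tz:=z-c\langle z,v_i\rangle\xi_0-c\langle z,m\rangle\xi_1.$$
We shall choose infinitely many disjoint blocks, and we let $T$ be the identity on all other basis vectors. Then $\|I-T\|=c$, and Lemma 4.1 applies to $T_t=I+t(T-I)$.

At stage $n$, fix $i$ larger than all earlier indices. With $K$ and $j$ still to be chosen, take
$$x^\dagger=v_0'+\alpha_K^{\nu/2}v_K',\qquad\delta=\frac{\kappa_0}{2\tau}\alpha_K^{(1+\nu)/2},\qquad\xi=\delta(\sigma\xi_0+\gamma m).$$
For $k\le K$, the $v_K'$-component of $Tz_k-y^\delta$ has modulus at least
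$$(1-p(1/\mu_1))\,\alpha_K^{(1+\nu)/2}\ge2\tau\delta.\tag{4.3}$$

To treat the next $N$ steps, put $a_k:=\langle z_k,v_i\rangle/\delta$ and $b_k:=\langle z_k,m\rangle/\delta$. The $H$-component of $(z_k-Tz_k+y^\delta)/\delta$ is
$$w_k=(\sigma+ca_k)\xi_0+cb_k\xi_1+\gamma m.$$
It satisfies $\|w_0\|=1$ and $\|w_{k+1}\|\le1+c\|w_k\|$, so $\|w_k\|\le1/(1-c)$. By (4.1),
$$a_{k+1}=p(\mu_1^{k-i})\langle w_k,v_i\rangle,\qquad b_{k+1}=\gamma\langle P_km,m\rangle.$$
In particular, $(b_k)$ is nondecreasing, and
$$b_{k+1}-b_k\ge\gamma\kappa_0/N,\qquad K\le k<K+N.\tag{4.4}$$

Let $h_k:=\langle w_k,v_j\rangle=d(\sigma+ca_k)+c^2b_k$. None of $a_k,b_k,h_k$ depends on $j$. A direct calculation gives $cd\langle w_k,v_i\rangle=c^2(h_k-b_k)$. Consequently
$$h_{k+1}-\frac\sigma d=c^2\Big(h_k-\frac\sigma d\Big)+c^2(b_{k+1}-b_k)+\eta_k,\qquad|\eta_k|\le\frac{1-p(\mu_1^{k-i})}{1-c}.$$
Iterate this relation and discard the earlier increments of $(b_k)$, which are nonnegative. We get
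$$h_{k+1}\ge\frac\sigma d+c^2(b_{k+1}-b_k)-\frac{c^{2k+2}}d-\sum_{k'=0}^kc^{2(k-k')}\,\frac{1-p(\mu_1^{k'-i})}{1-c}.$$
The last two terms do not depend on $K$, and they tend to $0$ as $k\to\infty$. By (4.2) and (4.4), we can therefore choose $K>i$ so large that $\delta<1/n$ and
$$h_k\ge\tau+\varepsilon/2,\qquad K<k\le K+N.$$

For $k\ge1$, the $v_j$-component of $Tz_k-y^\delta$ equals $\delta[p(\mu_1^{k-1-j})h_{k-1}-h_k]$. Choose $j$ so large that its modulus exceeds $\tau\delta$ for $K<k\le K+N$. In view of (4.3), Lemma 4.1(b) now applies with $l=K+N-1$.

Finally, $\delta\le\rho\,\Theta(\alpha_K)$, so $\Omega(\delta)\le2\alpha_K^{\nu/2}=(4\tau/\kappa_0)\,\delta\mu_1^{K/2}$. Thus
$$\frac{\|x_{k_\delta}^\delta-x^\dagger\|}{\Omega(\delta)}\ge\frac{\kappa_0\,p(1)\,\gamma}{4\tau\sqrt N}\,\mu_1^{(N-1)/2}.$$
Here $\gamma$ is of order $1/N$ and $N$ is of order $\varepsilon^{-1/2}$. The assertion follows for suitable $c_1$ and $c_2$. ∎

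### 4.4. The restriction on the nonlinearity constant

**Theorem 4.4.** *Let $\mu C_0>1$. There are a $C^\infty$ operator $F$ satisfying (N2) and a solution $x^\dagger$ satisfying Assumption 2.1 such that, for every $\tau>1$ and suitable data with noise levels $\delta_l\to0$,*
$$\|x_{k_{\delta_l}}^{\delta_l}-x^\dagger\|/\Omega(\delta_l)\to\infty.$$

*Proof.* For $1/\mu<c<C_0$ let $T_tz:=z+tc\langle z,v_0\rangle v_0$. Then $\|I-T_tT_{t'}^{-1}\|\le c$. Take $x^\dagger=v_0+v_0'$ and $\xi=\delta_lv_l$ with $l\ge1$, and write $p_k:=p(\mu_1^k)$. By (4.1),
$$1-\langle z_k,v_0\rangle=(-c)^k\Lambda_k(-1/c),$$
where the polynomials $\Lambda_k$ are defined by
$$\Lambda_0=1,\qquad\Lambda_{k+1}(\zeta)=p_k\Lambda_k(\zeta)+(1-p_k)\zeta^{k+1}.$$
Assumption 2.3 at $\lambda=1$ gives $1-p_k\le\omega_1\mu^{-k}$. Hence $\Lambda_k$ converges locally uniformly on $|\zeta|<\mu$ to an analytic function. This function and all the $\Lambda_k$ are positive at $0$, so together they have at most countably many zeros. We can therefore choose $c$ such that $\gamma:=\inf_k|\Lambda_k(-1/c)|>0$.

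Then $\|Tz_k-y^\delta\|\ge\gamma c^k$ for all $k$. With $\delta_l:=\gamma c^l/\tau$, Lemma 4.1(b) bounds the error below by $p(1)\mu_1^{l/2}\delta_l$. The quotient of this bound and $\Omega(\delta_l)$ is a positive constant times $(c\mu)^{l/(1+\nu)}$, which tends to infinity. ∎

## 5. Concluding remarks

For the filters, parameters and source conditions of Section 4, and for $C_0\sqrt{\mu_1\mu_2}<1$, the method (1.1), (1.2) is order optimal for all admissible operators if and only if $\tau>\tau_*$. For $C_0\sqrt{\mu_1\mu_2}>1$, no value of $\tau$ has this property. Under the nonlinearity condition of [9] we always have $\tau_*<2$. Thus the choice $\tau=2$, which (1.3) never permits, is covered by Theorem 3.4.

Two questions are not settled here. One is the borderline case $C_0\sqrt{\mu_1\mu_2}=1$. The other is whether the exponential factor in (3.14), which is necessary under (N1), is also necessary under (N2).
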